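# Denoising diffusion models at vanishing noise: the manifold hypothesis is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising diffusion model replaces the backward transitions of a noising process by Gaussian kernels. The available bounds on the resulting error deteriorate as the final noise level $\varepsilon$ decreases, and they have the same form for a manifold as for a fractal of the same dimension. We determine when this deterioration can be avoided. Allow arbitrary means, covariances and schedules, and measure the error in total variation between the laws of the two chains. For every target distribution on $\mathbb R^d$, the best achievable error converges, as $\varepsilon\to0$ and then the smallest allowed stepsize tends to zero, to the mass of the purely unrectifiable part of the target. Hence convergence uniform in $\varepsilon$ is possible if and only if the target is a mixture of distributions with densities on $\mathrm C^1$ submanifolds. We also identify the optimal number of Gaussian steps. It is asymptotic to $\log_2\log(1/\varepsilon)$ on curved manifolds, while the worst case is of order $\log^{3/2}(1/\varepsilon)$ and is attained by regular fractals.

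## 1 Introduction

Denoising diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020) rely on one approximation. Given a noisy data point, the law of a slightly less noisy version of it is treated as Gaussian. A network predicts the parameters of this Gaussian, and is trained by minimizing a divergence between the resulting chain and the true backward chain.

When the data have no density, the backward dynamics is singular at zero noise and is stopped at a level $\varepsilon>0$. De Bortoli (2022) obtained the first quantitative guarantees in this setting, for compactly supported targets. His general bound is exponential in a power of $1/\varepsilon$. He asked how far geometric assumptions can improve this dependence, and how much of the geometry of the support is visible in the diffusion. Later work reduced the number of steps to order $\log^2(1/\varepsilon)$, and replaced the ambient dimension by an intrinsic one (Benton et al., 2024; Potaptchik et al., 2024; Huang et al., 2024). A bound on covering numbers is enough for such results. They therefore leave open whether it matters that the data lie on a *manifold*, as opposed to any other small set.

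We show that it does. Gaussian kernels can follow the backward chain to arbitrarily small noise, with a relative stepsize that does not shrink, exactly when the target is a mixture of densities on submanifolds. No dimension, density bound, doubling condition or moment is assumed. The distinction is also quantitative. The circle and the four-corner Cantor set have the same covering numbers up to constants, but the first needs about $\log_2\log(1/\varepsilon)$ Gaussian steps and the second needs order $\log^{3/2}(1/\varepsilon)$.

Section 2 defines the class of models. Section 3 states the results and compares them with earlier work. Theorem 1 is proved in Section 4, and Section 5 lists some open questions. The one-step estimates and the proof of Theorem 2 are in the appendix.

## 2 Diffusion models with Gaussian transitions

Let $\pi$ be a probability measure on $\mathbb R^d$, let $X\sim\pi$, and let $\mathbf B$ be an independent Brownian motion. The observation at noise level $r>0$ is $\mathbf Y_r=X+\mathbf B_{r^2}$. For $r'<r$, with $\rho=r'/r$ and $v=1-\rho^2$,
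$$
\mathbf Y_{r'}=\rho^2\,\mathbf Y_r+vX+r'\sqrt v\,Z, \tag{1}
$$
where $Z\sim\mathrm N(0,\mathrm{Id})$ is independent of $X$ and $(\mathbf Y_s)_{s\ge r}$. The law of $X$ given $(\mathbf Y_s)_{s\ge r}$, called the posterior, depends only on $\mathbf Y_r$. Thus $\mathbf Y$ is a Markov process as $r$ decreases. We write $\mathrm P_{r,r'}$ for its transition kernel, and use the same symbol for a kernel and its density.

A *schedule* is a sequence $\mathbf r=(1=r_0>r_1>\dots>r_N)$. Its *stepsizes* are $\delta_n=\log(r_n/r_{n+1})$. We put
$$
\rho_n=e^{-\delta_n},\qquad v_n=1-\rho_n^2,\qquad Y_n=\mathbf Y_{r_n},\qquad \mathrm P_n=\mathrm P_{r_n,r_{n+1}},
$$
and denote by $\mathbb P_{\mathbf r}$ the law of $(Y_0,\dots,Y_N)$.

A *Gaussian model* is a law $\mathbb Q$ on $(\mathbb R^d)^{N+1}$ under which $Y_0$ has an arbitrary distribution and
$$
Y_{n+1}\mid Y_0,\dots,Y_n\ \sim\ \mathrm N\big(m_n(Y_0,\dots,Y_n),\,\Sigma_n(Y_0,\dots,Y_n)\big).
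$$
Here $m_n$ and $\Sigma_n\succ0$ are arbitrary Borel functions. The class contains the Euler–Maruyama and exponential integrator schemes with any score estimate, as well as models with learned covariances. The best error on a given schedule is
$$
\mathsf E(\mathbf r)=\inf_{\mathbb Q}\mathrm{TV}(\mathbb P_{\mathbf r},\mathbb Q)\in[0,1].
$$

We compare whole chains because this is what variational training does: up to an additive constant, $\mathrm{KL}(\mathbb P_{\mathbf r}|\mathbb Q)$ is the negative evidence lower bound. The last marginal alone would impose no constraint on this class, since a single mean function can already transport the law of $Y_0$ to $\pi$.

The Ornstein–Uhlenbeck process $\mathbf X_t=m_t\mathbf X_0+\sigma_tZ$ of De Bortoli (2022), with weight function $\beta_t$, reduces to our setting upon dividing by $m_t$ and setting $r=\sigma_t/m_t$. Then $\delta_n$ is the integral of $\beta_t/\sigma_t^2$ over a step, which is the quantity controlled by his stepsize assumption. A final noise level $\varepsilon$ corresponds to a truncation time of order $\varepsilon^2$. The choice $r_0=1$ is a normalization.

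**Notation.** We write $B_R$ for the closed ball of radius $R$ at the origin and $\mathcal H^k$ for Hausdorff measure. The Hellinger distance is defined by $\mathrm H(\mu,\nu)^2=\int(\sqrt\mu-\sqrt\nu)^2$. It satisfies $\mathrm H^2\le\mathrm{KL}$ and, by the Cauchy–Schwarz inequality,
$$
\Big|\int\varphi\,\mathrm d(\mu-\nu)\Big|\le \mathrm H(\mu,\nu)\Big(2\int\varphi^2\,\mathrm d(\mu+\nu)\Big)^{1/2}. \tag{2}
$$

## 3 Main results

A finite measure is *rectifiable* if it is a countable sum of measures, each absolutely continuous with respect to the volume measure of a $\mathrm C^1$ submanifold of $\mathbb R^d$. The dimensions may differ and range from $0$ to $d$. Our form of the manifold hypothesis is the following.

**A1.** *$\pi$ is rectifiable.*

This covers densities on manifolds, unions of manifolds and empirical measures. For a general $\pi$, the Borel sets on which $\pi$ is rectifiable are stable under countable unions. There is therefore a largest one, $\mathcal R$, unique up to null sets. We call $\mathsf u(\pi)=1-\pi(\mathcal R)$ the *unrectifiable mass*. Assumption **A1** says that $\mathsf u(\pi)=0$.

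### 3.1 Convergence uniformly in the truncation

The best error that can be guaranteed at all truncation levels, with stepsizes at least $\delta$, is
$$
\mathsf E_\star(\delta)=\lim_{\varepsilon\to0}\ \inf\{\mathsf E(\mathbf r):\ r_N\le\varepsilon,\ \min_n\delta_n\ge\delta\}.
$$
The limit exists by monotonicity. The length of the schedule, the schedule itself and the model may all depend on $\varepsilon$ and $\pi$.

**Theorem 1.** *For every probability measure $\pi$ on $\mathbb R^d$,*
$$
\mathsf E_\star(\delta)\ge\mathsf u(\pi)\quad\text{for all }\delta>0,\qquad\text{and}\qquad\lim_{\delta\to0}\mathsf E_\star(\delta)=\mathsf u(\pi).
$$
*In particular, $\mathsf E_\star(\delta)\to0$ if and only if **A1** holds. The limit is achieved by Markov models on the schedules $r_n=e^{-n\delta}$.*

If $\pi$ is purely unrectifiable, Gaussian models with stepsizes bounded below thus become singular to the true chain as $\varepsilon\to0$, however expressive they are. A lower bound on the stepsizes is needed for such a statement: by Lemma 11 below, the shrinking stepsizes $\delta_n=\delta/\sqrt{n+1}$ give a uniformly small error for every target.

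*Sketch of proof.* The complete argument is in Section 4. A Gaussian model can follow the chain only where the squared Hellinger distances from the true transitions to the Gaussian family are summable. In that case the rescaled posterior mean $g_n$ and covariance $J_n$ at the data point satisfy, up to square-summable errors,
$$
J_{n+1}=J_n(\rho_n^2\mathrm{Id}+v_nJ_n)^{-1},\qquad g_{n+1}=\rho_n(\rho_n^2\mathrm{Id}+v_nJ_n)^{-1}g_n .
$$
The fixed points of the first map are the orthogonal projections. This produces an integer dimension and an approximating plane at each scale. A deconvolution argument transfers the estimates from the smoothed densities to $\pi$, and a criterion of Azzam, Tolsa and Toro (2020) gives rectifiability. Conversely, on a Lipschitz graph the errors are controlled by the increments of a bounded martingale. ∎

### 3.2 Optimal number of steps

We now remove all constraints on the schedule. For $\eta\in(0,1)$, let
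$$
\mathsf N(\varepsilon,\eta)=\min\{N:\ \text{some schedule has } r_N\le\varepsilon\text{ and }\mathsf E(\mathbf r)\le\eta\}.
$$
We consider two further classes of targets.

**A2.** *$\pi$ has a density on a $\mathrm C^2$ submanifold whose second fundamental form is nonzero at $\pi$-almost every point.*

**A3.** *$\pi$ has compact support, and there are $s>0$ and $C\ge1$ such that $r^s/C\le\pi(B(x,r))\le Cr^s$ for $x\in\operatorname{supp}\pi$ and $r\le1$. No blow-up of $\pi$ has an affine subspace as its support.*

A blow-up is a vague limit of the measures $r_j^{-s}\pi(x_j+r_j\,\cdot)$, with $x_j\in\operatorname{supp}\pi$ and $r_j\to0$. Blow-ups inherit the bounds on balls, so the last condition in **A3** is automatic when $s$ is not an integer. It also holds for the natural measure on the four-corner Cantor set, where $s=1$ and the blow-ups have totally disconnected supports.

**Theorem 2.** *Fix $\eta\in(0,1)$.*

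*(a) For every $\pi$ and $\varepsilon\le1/e$, we have $\mathsf N(\varepsilon,\eta)\le Cd^{3/2}\eta^{-1}\log^{3/2}(1/\varepsilon)$, with $C$ a numerical constant.*

*(b) Under **A3**, there is $c=c(\pi,\eta)>0$ such that $\mathsf N(\varepsilon,\eta)\ge c\log^{3/2}(1/\varepsilon)$ for small $\varepsilon$.*

*(c) Under **A1**, $\mathsf N(\varepsilon,\eta)=o(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*(d) Under **A2**, $\mathsf N(\varepsilon,\eta)=(1+o(1))\log_2\log(1/\varepsilon)$ as $\varepsilon\to0$.*

The proof is in Appendix C. Part (d) requires no regularity of the density. Its rate comes from the fact that, at scale $r$, a curved manifold deviates from its tangent plane by about $r^2$. One Gaussian step can therefore nearly square the noise level, and cannot do more.

### 3.3 Related works

Polynomial guarantees without smoothness of the target were obtained by S. Chen et al. (2023). Benton et al. (2024) bound the divergence between the chains using order $d\,\eta^{-2}\log^2(1/\varepsilon)$ steps. Potaptchik et al. (2024) and Huang et al. (2024) replace $d$ by an intrinsic dimension, up to logarithms. F. Chen et al. (2026) obtain polylogarithmic dependence on the accuracy with a sampler whose transitions are not Gaussian, and to which our lower bounds do not apply. Pidstrigach (2022) and Alieva et al. (2026) study whether samples reach the support of the target.

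Xiao et al. (2022) argued that the Gaussian form of the kernels is what forces small steps. Optimized variances were studied by Bao et al. (2022). The closest work on our model class is that of Akhtar et al. (2026), who show that matching the full covariance improves the path divergence from order $N^{-1}$ to order $N^{-2}$. Theorem 2(a) is a distribution-free form of their rate, included for comparison. To our knowledge, Theorem 1 and Theorem 2(b)–(d) are new.

Characterizations of rectifiability by square functions have a long history. For smoothed densities and centers of mass, see Tolsa and Toro (2015), Mayboroda and Volberg (2009) and Villa (2019). These results fix a dimension and assume density bounds. We use the $\alpha$-numbers of Tolsa (2009) through the theorem of Azzam et al. (2020). That theorem requires a dimension and a doubling condition, both of which we derive from the Gaussian approximation.

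Lemma 4 is the classical Hellinger supermartingale argument (Kakutani, 1948; Jacod and Shiryaev, 2003). The summability in Lemma 12 is a Gaussian version of an estimate of Dorronsoro (1985).

## 4 Proof of Theorem 1

Sections 4.1–4.3 prove the lower bound, and Section 4.4 proves the upper bound.

### 4.1 Control of the error by the non-Gaussianity of the transitions

**Lemma 3.** *For fixed $N$, the error $\mathsf E(\mathbf r)$ is continuous in $\mathbf r$. It does not increase when the last levels of $\mathbf r$ are deleted, or when intermediate levels are inserted.*

*Proof.* The law $\mathbb P_{\mathbf r}$ is the convolution of the law of $(X,\dots,X)$ with a nondegenerate Gaussian whose covariance is continuous in $\mathbf r$. It is therefore continuous in total variation, and the class of models does not depend on $\mathbf r$. Deleting the last levels amounts to taking a marginal.

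Given $Y_0,\dots,Y_N$, the inserted observations are read from independent Brownian bridges between consecutive points. Apply this same kernel to a Gaussian model $\mathbb Q$. The total variation distance is unchanged. Given the past up to $Y_n$, the next inserted points and $Y_{n+1}$ form a nondegenerate Gaussian vector, so the extended law is again a Gaussian model. ∎

Define the *non-Gaussianity*
$$
\gamma_n(y)=\inf_G\mathrm H(\mathrm P_n(y,\cdot),G),
$$
where $G$ ranges over the nondegenerate Gaussian distributions. Let $\mathcal F_n=\sigma(Y_0,\dots,Y_n)$.

**Lemma 4.** *For every schedule and every $\theta>0$,*
$$
1-\mathsf E(\mathbf r)\le\theta+\mathbb P\Big(\prod_{n<N}\big(1-\gamma_n(Y_n)^2/2\big)>\theta\Big).
$$

*Proof.* Call the product $\Pi$. Let $\mathbb Q$ be a Gaussian model with kernels $G_n$, and let $L$ be the density of its absolutely continuous part with respect to $\mathbb P_{\mathbf r}$. Then $L=L_0(Y_0)\prod_n(G_n/\mathrm P_n)(Y_{n+1})$, with $\mathbb EL_0\le1$. Moreover,
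$$
\mathbb E\big[(G_n/\mathrm P_n)^{1/2}(Y_{n+1})\,\big|\,\mathcal F_n\big]=1-\mathrm H(\mathrm P_n(Y_n,\cdot),G_n)^2/2\le1-\gamma_n(Y_n)^2/2 .
$$
Successive conditioning gives $\mathbb E[\sqrt L/\Pi]\le1$. Therefore
$$
1-\mathrm{TV}(\mathbb P_{\mathbf r},\mathbb Q)=\mathbb E\min(1,L)\le\mathbb P(\Pi>\theta)+\mathbb E[\sqrt L\,\mathbf 1_{\Pi\le\theta}]\le\mathbb P(\Pi>\theta)+\theta.\qquad∎
$$

The main step is the following proposition.

**Proposition 5.** *Consider an infinite schedule with $0<\rho_-\le\rho_n\le\rho_+<1$ for all $n$. Then $\sum_n\gamma_n(Y_n)^2=\infty$ almost surely on $\{X\notin\mathcal R\}$.*

By the chain rule, $\mathrm{KL}(\mathbb P_{\mathbf r}|\mathbb Q)\ge\sum_{n<N}\mathbb E\gamma_n(Y_n)^2$. Proposition 5 thus also shows that, along such a schedule, the optimal variational gap diverges whenever **A1** fails.

*Proof of the lower bound in Theorem 1, given Proposition 5.* Take schedules with stepsizes at least $\delta$, final levels tending to zero, and errors tending to $\mathsf E_\star(\delta)$. By Lemma 3 we may subdivide them so that all stepsizes lie in $[\delta,2\delta]$. Their lengths tend to infinity, and a subsequence converges coordinatewise to an infinite schedule $(r_n)$. Lemma 3 gives $\mathsf E(r_0,\dots,r_N)\le\mathsf E_\star(\delta)$ for every $N$. By Proposition 5, the product in Lemma 4 tends to zero almost surely on $\{X\notin\mathcal R\}$. Letting $N\to\infty$ and then $\theta\to0$ yields $1-\mathsf E_\star(\delta)\le\pi(\mathcal R)$. ∎

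Until the end of Section 4.3 we fix a schedule as in Proposition 5. Constants depend only on $d,\rho_-,\rho_+$ unless stated otherwise.

The vectors $W_n=(Y_n-X)/r_n$ are standard Gaussian and independent of $X$. By (1), $W_{n+1}=\rho_nW_n+\sqrt{v_n}Z$. Expanding in Hermite polynomials gives Gebelein's inequality, valid for any schedule:
$$
|\mathrm{Cov}(\varphi(W_n),\psi(W_m))|\le(r_m/r_n)\,\|\varphi(W_n)\|_2\,\|\psi(W_m)\|_2,\qquad m\ge n. \tag{3}
$$

Using a countable dense family of Gaussians, choose Borel Gaussian kernels $G_n$ such that
$$
h_n(y)^2:=\mathrm H(\mathrm P_n(y,\cdot),G_n(y,\cdot))^2\le\gamma_n(y)^2+2^{-n}.
$$
For $x,z\in\mathbb R^d$, put $y=x+r_nz$ and $Y'=x+r_{n+1}(\rho_nz+\sqrt{v_n}Z)$, and define
$$
e_n(x,z)^2=h_n(y)^2+\mathbb E\min\Big(1,\log^2\frac{\mathrm P_n(y,Y')}{G_n(y,Y')}\Big). \tag{4}
$$
The first term compares the two kernels where $\mathrm P_n$ has its mass. The second compares them where the chain goes when $X=x$. Without a doubling condition these two regions can be far apart, so we need both terms.

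**Lemma 6.** *Almost surely on $\{\sum_n\gamma_n(Y_n)^2<\infty\}$, the point $x=X$ has the following property:*
$$
\text{there are } z_n\in B_1\text{ such that }\sum_ne_n(x,z_n)^2<\infty. \tag{5}
$$

*Proof.* The last term of $e_n(X,W_n)^2$ is the conditional expectation of $\min(1,\log^2(\mathrm P_n/G_n)(Y_n,Y_{n+1}))$ given $X$ and $\mathcal F_n$. Since $\min(1,t^2)\le C(1-e^{-t/2})^2$ for all real $t$, we get
$$
\mathbb E[e_n(X,W_n)^2\mid\mathcal F_n]\le Ch_n(Y_n)^2.
$$
Hence, for every $A>0$,
$$
\mathbb E\sum_ne_n(X,W_n)^2\,\mathbf 1\Big\{\sum_{i\le n}h_i(Y_i)^2\le A\Big\}\le CA .
$$
So $\sum_ne_n(X,W_n)^2<\infty$ almost surely on the event in the statement.

Now fix a point $x$ at which (5) fails. The bounded numbers $w_n=\inf_{z\in B_1}e_n(x,z)^2$ then have infinite sum. The variable $\sum_{n\le N}w_n\mathbf 1\{W_n\in B_1\}$ has mean $c\sum_{n\le N}w_n$ and, by (3), variance at most $C\sum_{n\le N}w_n$. Being nondecreasing in $N$, it tends to infinity almost surely. Thus $\sum_ne_n(x,W_n)^2=\infty$ almost surely. We conclude using the independence of $X$ and $(W_n)$. ∎

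### 4.2 Control of the posterior along the scales

For a measure $\lambda$, possibly signed, write
$$
\Theta^\lambda_r(z)=\int e^{-|y-z|^2/(2r^2)}\,\mathrm d\lambda(y).
$$
Let $\pi_{x,n}$ be the image of $\pi$ under $y\mapsto(y-x)/r_n$, divided by $\Theta^\pi_{r_n}(x)$. For fixed $x$, let $\xi_n$ have law $e^{-|y|^2/2}\pi_{x,n}(\mathrm dy)$, which is the rescaled posterior at the observation $x$. Put
$$
\Lambda_n(z)=\log\mathbb Ee^{\langle z,\xi_n\rangle}=\log\Theta_1^{\pi_{x,n}}(z)+|z|^2/2,\qquad g_n=\nabla\Lambda_n(0),\qquad J_n=\nabla^2\Lambda_n(0)\succeq0 .
$$

**Proposition 7.** *Suppose that $x$ satisfies (5) and that $\liminf_{r\to0}r^{-d}\pi(B(x,r))>0$. Then there are $k\in\{0,\dots,d\}$ and orthogonal projections $\Pi_n$ of rank $k$ such that*
$$
\sum_n\ \sup_{z\in B_1}\big|\Lambda_n(z)-|\Pi_nz|^2/2\big|^2<\infty .
$$

*Proof.* Write $e_n=e_n(x,z_n)$. All statements below are for large $n$. Within the $n$-th step we abbreviate $\rho=\rho_n$, $v=v_n$, $z=z_n$, and use the coordinate $w=(Y_{n+1}-x)/r_{n+1}$.

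In this coordinate, the distribution $\mathrm P_n(x+r_nz,\cdot)$ has two descriptions. By Bayes' formula, its density is proportional to
$$
\exp\big(\Lambda_{n+1}(w)-|w-\rho z|^2/(2v)\big). \tag{6}
$$
By (1), it is also the law of
$$
\rho z+(v/\rho)\,\xi+\sqrt v\,Z, \tag{7}
$$
where $\xi$ is independent of $Z$ and has log-Laplace transform $\Lambda_n(z+\cdot)-\Lambda_n(z)$.

Let $\mathrm N(m,\Sigma)$ be $G_n(x+r_nz,\cdot)$ in the same coordinate. By (6), the log-ratio of the two densities is $\Lambda_{n+1}-q_n$, where $q_n$ is a quadratic polynomial with
$$
\nabla^2q_n=\mathrm{Id}/v-\Sigma^{-1},\qquad\nabla q_n(0)=\Sigma^{-1}m-\rho z/v. \tag{8}
$$
The density of $\rho z+\sqrt vZ$ is bounded below on $B_{20}$, so (4) gives
$$
\int_{B_{20}}\min\big(1,(\Lambda_{n+1}-q_n)^2\big)\,\mathrm dw\le Ce_n^2. \tag{9}
$$

*Step 1: exponential moments.* Let $A=\nabla^2q_n\preceq\mathrm{Id}/v$, and consider the convex function $f=\Lambda_{n+1}-q_n(0)-\langle\nabla q_n(0),\cdot\rangle$. Call $w\in B_{20}$ good if $|f(w)-\langle w,Aw\rangle/2|\le1$. By (9), the other points of $B_{20}$ have total volume $o(1)$.

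We have $f\le C$ at good points. Every point of $B_{19}$ is the midpoint of two good points, so $f\le C$ on $B_{19}$. For any unit vector $u$, there is $a\in B_1$ such that $a$ and $a\pm u$ are good. Then
$$
0\le f(a+u)+f(a-u)-2f(a)\le\langle u,Au\rangle+4 .
$$
Hence $A\succeq-4\,\mathrm{Id}$, and $f(a)\ge-3$ at any good point $a\in B_1$. It follows that $f(w)\ge2f(a)-f(2a-w)\ge-C$ on $B_9$. By convexity $|\nabla f(0)|\le C$ as well. Subtracting the tangent at the origin and shifting the index, we obtain
$$
0\le\Lambda_n(w)-\langle g_n,w\rangle\le C\qquad\text{on }B_9. \tag{10}
$$
In particular $J_n$ is bounded. No bound on $g_n$ is known yet.

*Step 2: identification of the Gaussian.* Let $\zeta=(\rho/v)(w-\rho z)-g_n$. Under (7), its log-Laplace transform is
$$
\Phi(y)=\Lambda_n(z+y)-\Lambda_n(z)-\langle g_n,y\rangle+\rho^2|y|^2/(2v),
$$
which is bounded on $B_8$ by (10). Under $\mathrm N(m,\Sigma)$, the vector $\zeta$ has some law $\mathrm N(\tilde m,\tilde\Sigma)$. The two laws are at Hellinger distance at most $e_n$, so the Gaussian one gives mass at least $3/4$ to a fixed ball. Considering its one-dimensional projections shows that $|\tilde m|+\|\tilde\Sigma\|\le C$.

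Apply (2) to $e^{\langle y,\zeta\rangle}$ times monomials of degree at most two, for $y\in B_2$. Both Laplace transforms are bounded below and bounded in $\mathrm C^2(B_2)$, so
$$
\Phi(y)=\langle\tilde m,y\rangle+\langle y,\tilde\Sigma y\rangle/2+O(e_n)\qquad\text{in }\mathrm C^2(B_2).
$$
Thus $\Lambda_n$ is within $O(e_n)$ of a quadratic polynomial in $\mathrm C^2(B_1)$, and hence of its own Taylor polynomial:
$$
\Lambda_n(w)=\langle g_n,w\rangle+\langle w,J_nw\rangle/2+O(e_n)\qquad\text{in }\mathrm C^2(B_1). \tag{11}
$$
Let $\Gamma_n=\rho^2\mathrm{Id}+vJ_n\succeq\rho^2\mathrm{Id}$. Evaluating the derivatives of $\Phi$ at the origin gives $\tilde m=J_nz+O(e_n)$ and $\tilde\Sigma=\Gamma_n/v+O(e_n)$. Equivalently,
$$
m=(\Gamma_nz+vg_n)/\rho+O(e_n),\qquad\Sigma^{-1}=(\rho^2/v)\,\Gamma_n^{-1}+O(e_n). \tag{12}
$$

*Step 3: the recursion.* Put $D_n=e_n+e_{n+1}$. A quadratic polynomial $p$ with coefficient norm $|p|$ satisfies $\int_{B_1}\min(1,p^2)\ge c\min(1,|p|^2)$. By (9), and by (11) at index $n+1$, the coefficients of $q_n$ are therefore within $O(D_n)$ of those of the Taylor polynomial of $\Lambda_{n+1}$. Inserting (12) into (8), we find
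$$
J_{n+1}=J_n\Gamma_n^{-1}+O(D_n),\qquad g_{n+1}=\rho_n\Gamma_n^{-1}g_n+O\big(D_n(1+|g_n|)\big). \tag{13}
$$

*Step 4: the covariance.* Let $\lambda_n$ be the $i$-th largest eigenvalue of $J_n$, for a fixed $i$. The map $\Psi_n(\lambda)=\lambda/(\rho_n^2+v_n\lambda)$ is increasing, so Weyl's inequality gives $\lambda_{n+1}=\Psi_n(\lambda_n)+O(D_n)$. For $a\in(0,1)$ there are $c_a>0$ and $\theta_a<1$ such that, for all $\lambda\ge a$,
$$
\Psi_n(\lambda)\ge a+c_a,\qquad|\Psi_n(\lambda)-1|=\frac{\rho_n^2\,|\lambda-1|}{\rho_n^2+v_n\lambda}\le\theta_a|\lambda-1| .
$$
If $\lambda_n\ge a$ infinitely often for some such $a$, then this holds for all large $n$. In that case $|\lambda_{n+1}-1|\le\theta_a|\lambda_n-1|+CD_n$, so $(\lambda_n-1)\in\ell^2$.

Otherwise $\lambda_n\to0$. Since $\Psi_n'(0)\ge\rho_+^{-2}>1$, we then have $\lambda_n\le\theta\lambda_{n+1}+CD_n$ for some $\theta<1$. Iterating gives $\lambda_n\le C\sum_{j\ge0}\theta^jD_{n+j}$, so $(\lambda_n)\in\ell^2$.

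We conclude that $(\|J_n-\Pi_n\|)\in\ell^2$ for orthogonal projections $\Pi_n$ of a fixed rank $k$. By (13), we also have $J_{n+1}-\Pi_n\to0$.

*Step 5: the mean.* By (13) and Step 4,
$$
g_{n+1}=\rho_n\Pi_ng_n+\rho_n^{-1}(\mathrm{Id}-\Pi_n)g_n+o(|g_n|)+O(D_n).
$$
Let $\phi_n=\langle g_n,(\mathrm{Id}-2J_n)g_n\rangle$. Then
$$
\phi_{n+1}-\phi_n=v_n|\Pi_ng_n|^2+\frac{v_n}{\rho_n^2}|(\mathrm{Id}-\Pi_n)g_n|^2+o(|g_n|^2)+O(D_n|g_n|+D_n^2),
$$
and the right-hand side is at least $c|g_n|^2-CD_n^2$. Summing gives $\sum_{n<N}|g_n|^2\le C_x(1+|g_N|^2)$.

It remains to see that $|g_N|$ does not tend to infinity. By Jensen's inequality,
$$
\Theta^\pi_{r_{n-1}}(x)/\Theta^\pi_{r_n}(x)=\mathbb Ee^{v_{n-1}|\xi_n|^2/2}\ge e^{v_{n-1}|g_n|^2/2}.
$$
If $|g_n|\to\infty$, then $\Theta^\pi_{r_n}(x)$ decays faster than any geometric sequence. This contradicts $\Theta^\pi_{r_n}(x)\ge e^{-1/2}\pi(B(x,r_n))\ge c_xr_n^d$. Hence $(|g_n|)\in\ell^2$, and (11) completes the proof. ∎

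### 4.3 Control of the distance to flat measures

Fix $k\in\{0,\dots,d\}$. A *flat* measure is a positive multiple of $\mathcal H^k$ restricted to an affine $k$-plane. For a linear $k$-plane $V$, let $\nu_V$ be the flat measure on $V$ with $\Theta_1^{\nu_V}(z)=e^{-\operatorname{dist}(z,V)^2/2}$. Define
$$
\|\lambda\|=\sup\Big\{\int\varphi\,\mathrm d\lambda:\ \varphi\in\mathrm C^1,\ |\varphi(y)|+|\nabla\varphi(y)|\le e^{-|y|}\Big\},\qquad a(\mu)=\min\Big(1,\inf_{\nu\text{ flat}}\|\mu-\nu\|\Big),
$$
and
$$
a_n(x)=a(\pi_{x,n}),\qquad b_n(x)=\min_V\ \sup_{B_1}\big|\Theta_1^{\pi_{x,n}}-\Theta_1^{\nu_V}\big| .
$$
Proposition 7 provides square summability of $b_n$, which only involves the smoothed measure. The next theorem requires the same for $a_n$.

**Theorem 8** (Azzam et al., 2020, Theorem I). *Let $\mu$ be a Radon measure on $\mathbb R^d$ and $0<k\le d$. Put*
$$
\alpha(x,r)=\frac1{r\,\mu(B(x,r))}\ \inf_{c\ge0,\,L}\ \sup_\varphi\Big|\int\varphi\,\mathrm d(\mu-c\mathcal H^k|_L)\Big|,
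$$
*where $L$ is an affine $k$-plane and $\varphi$ is $1$-Lipschitz and supported in $B(x,r)$. Suppose that at every point $x$ of a Borel set $E$,*
$$
\int_0^1\alpha(x,r)^2\,\frac{\mathrm dr}r<\infty\qquad\text{and}\qquad\limsup_{r\to0}\frac{\mu(B(x,2r))}{\mu(B(x,r))}<\infty .
$$
*Then $\mu|_E\ll\mathcal H^k$, and $\mu|_E$ is carried by countably many Lipschitz images of $\mathbb R^k$.*

Such images are covered by countably many $k$-dimensional $\mathrm C^1$ submanifolds, up to an $\mathcal H^k$-null set (Federer, 1969, 3.2.29). So $\mu|_E$ is rectifiable in our sense.

**Lemma 9.** *There are $c,C>0$, depending only on $d$, with the following property. Let $\nu_0$ be a flat measure whose plane meets $B_2$, with $\Theta_1^{\nu_0}(0)=1$. If $\nu$ is flat, $\|\mu-\nu_0\|\le c$ and $\|\nu-\nu_0\|\le c$, then*
$$
\|\mu-\nu\|\le C\Big(a(\mu)+\sup_{B_{1/2}}|\Theta_1^{\mu-\nu}|\Big).
$$

*Proof.* Let $\nu'$ be flat with $\|\mu-\nu'\|\le2c$, and put $\beta=\sup_{B_{1/2}}|\Theta_1^{\nu-\nu'}|$. We have $\sup_{B_{1/2}}|\Theta_1^\lambda|\le C\|\lambda\|$ for every $\lambda$. For small $c$, the functions $\Theta_1^\nu$ and $\Theta_1^{\nu'}$ are therefore bounded above and away from zero on $B_{1/2}$.

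Their logarithms are quadratic polynomials of the form $\mathrm{const}-\operatorname{dist}(\cdot,L)^2/2$, whose coefficients are bounded and differ by $O(\beta)$. These coefficients determine the direction of the plane, its nearest point to the origin and the multiplicative constant. Hence $\nu'$ is $1+O(\beta)$ times the image of $\nu$ under a rigid motion within $O(\beta)$ of the identity. This gives
$$
\|\nu-\nu'\|\le C\beta\le C\Big(\|\mu-\nu'\|+\sup_{B_{1/2}}|\Theta_1^{\mu-\nu}|\Big).
$$
Use the triangle inequality and take the infimum over $\nu'$. ∎

**Proposition 10.** *The restriction of $\pi$ to $E_k=\{x:\sum_nb_n(x)^2<\infty\}$ is rectifiable.*

*Proof.* By Egorov's theorem, it suffices to treat a compact set $K\subset E_k$ on which $b_n\to0$ uniformly and $\sum_nb_n^2\le M$.

*Step 1: blow-ups are flat.* Let $x_j\in K$ and $n_j\to\infty$. Along a subsequence, the planes attaining $b_{n_j}(x_j)$ converge to some $V$. The Laplace transforms of $e^{-|y|^2/2}\pi_{x_j,n_j}(\mathrm dy)$ then converge on $B_1$ to that of the standard Gaussian on $V$, so these laws converge weakly. Consequently, uniformly in $x\in K$,
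$$
\Theta^\pi_{r_{n+1}}(x)/\Theta^\pi_{r_n}(x)=\mathbb Ee^{-(\rho_n^{-2}-1)|\xi_n|^2/2}=\rho_n^k+o(1).
$$
This ratio is at least $\rho_n^{d+1}$ for large $n$. Therefore $\pi_{x,n}(B_R)\le C_KR^{d+1}$ for all $x\in K$, all $n$ and all $R\ge1$. Together with vague convergence and the Arzelà–Ascoli theorem, this gives
$$
\|\pi_{x_j,n_j}-\nu_V\|\to0 . \tag{14}
$$
By translation, (14) also holds along a subsequence if we only assume $\operatorname{dist}(x_j,K)=o(r_{n_j})$.

It follows that $\pi$ satisfies the doubling condition of Theorem 8 on $K$. It also follows that $\pi(B(x,r_{n+1}))\ge c\,\Theta^\pi_{r_n}(x)$ for $x\in K$ and large $n$, whence
$$
\alpha(x,r)\le Ca_n(x)\qquad\text{for }r_{n+1}<r\le r_n. \tag{15}
$$

If $k=0$, then $K$ is finite and we are done. Indeed, otherwise there are $x_j,x_j'\in K$ with $r_{n_j+1}<|x_j-x_j'|\le r_{n_j}$ and $n_j\to\infty$. Consider the balls of radius $r_{n_j+1}/3$ around these two points. By (14), the mass of each would be negligible compared with that of the other, which is absurd. From now on $k\ge1$.

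*Step 2: an inequality between three scales.* Covering a ball by sets of diameter at most $r$ shows that, for all $y$, $r$ and $R\ge1$,
$$
\int_{B(y,Rr)}\frac{\mathrm d\pi(x)}{\Theta_r^\pi(x)}\le N_R:=CR^d . \tag{16}
$$
Let $\hat x$ be a Borel choice of a point of $K$ nearest to $x$. We claim that there are $R$ and integers $q,j$ such that, whenever $n\ge j$ and $\operatorname{dist}(x,K)\le r_n/j$,
$$
a_{n+1}(x)^2\le\frac14a_n(x)^2+\frac1{4N_R\,\Theta^\pi_{r_n}(x)}\int_{B(x,Rr_n)}a_{n+q}^2\,\mathrm d\pi+j\,b_n(\hat x)^2 . \tag{17}
$$
The first two terms will account for the distant mass and the fine oscillations, neither of which is detected by $b_n$.

Fix $R\ge4$ and $q$ with $\rho_+^q\le1/4$. Suppose that for every $j$, (17) fails at some admissible $(x_j,n_j)$. Put
$$
\mu_j=\pi_{x_j,n_j},\qquad\theta_j=a_{n_j+1}(x_j)>0,\qquad\tau_j=r_{n_j+q}/r_{n_j},\qquad\tilde a_j(y)=a_{n_j+q}(x_j+r_{n_j}y).
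$$
After extraction, $\|\mu_j-\nu_V\|\to0$ and $\tau_j\to\tau\in(0,\rho_+^q]$. The failure of (17) gives
$$
a(\mu_j)\le2\theta_j,\qquad\int_{B_R}\tilde a_j^2\,\mathrm d\mu_j\le4N_R\theta_j^2,\qquad b_{n_j}(\hat x_j)=o(\theta_j). \tag{18}
$$
The measure $\mu_j$ is obtained from $\pi_{\hat x_j,n_j}$ by a translation of size $o(1)$ and multiplication by $1+o(1)$. Apply the same operations to the flat measure attaining $b_{n_j}(\hat x_j)$. We obtain flat measures $\nu_j\to\nu_V$ with $\sup_{B_{1/2}}|\Theta_1^{\mu_j-\nu_j}|=o(\theta_j)$. By Lemma 9, the signed measures $\lambda_j=(\mu_j-\nu_j)/\theta_j$ satisfy $\|\lambda_j\|\le C$ for large $j$.

Let $\mathcal X$ be the closure of $\mathrm C_c^\infty$ for the norm $\sup e^{|y|}(|\varphi|+|\nabla\varphi|)$, and let $\lambda$ be a weak-$*$ limit point of $(\lambda_j)$ in $\mathcal X^*$. The function $z\mapsto\lambda(e^{-|\cdot-z|^2/2})$ extends to an entire function and vanishes on $B_{1/2}$. So the Fourier transform of $e^{-|y|^2/2}\lambda$ vanishes, and $\lambda=0$. Thus $\lambda_j\to0$ uniformly on compact subsets of $\mathcal X$. In particular,
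$$
\Theta_{\tau_j}^{\lambda_j}\to0\quad\text{locally uniformly.} \tag{19}
$$

Using a rescaling of $\nu_j$ as a competitor in the definition of $\theta_j$, we get
$$
1\le C\sup\big\{\lambda_j(\varphi):\ |\varphi|+|\nabla\varphi|\le e^{-|y|/\rho_+}\big\}. \tag{20}
$$
We bound the right-hand side uniformly in $\varphi$. Take a smooth cutoff $\chi$, equal to one on $B_{R-3}$ and supported in $B_{R-2}$, with $|\nabla\chi|\le C$. Since $\rho_+<1$, we have $|\lambda_j((1-\chi)\varphi)|\le Ce^{-cR}$.

Next take finitely many smooth $\chi_i\ge0$ summing to one on $B_{R-2}$, with $|\nabla\chi_i|\le C/\tau$. We choose them supported in balls $B(y_i,\tau)$ that meet $B_{R-2}$, and such that the balls $B(y_i,3\tau)$ have bounded overlap. With $\psi=\chi\varphi$, write
$$
\psi=\sum_i\psi(y_i)\chi_i+\sum_i\psi_i,\qquad\psi_i=\chi_i\,(\psi-\psi(y_i)).
$$
Then $|\psi_i|\le C\tau\chi_i$ and $|\nabla\psi_i|\le C$. The first sum contributes $o(1)$, because $\lambda_j(\chi_i)\to0$. For the second sum there are two cases.

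- If $\operatorname{dist}(y_i,V)>2\tau$, then $\lambda_j$ is a positive measure on $B(y_i,\tau)$ for large $j$. Hence $|\lambda_j(\psi_i)|\le C\tau\lambda_j(\chi_i)\to0$.

- Otherwise, let $U_i\subset B_R$ be the ball of radius $\tau$ around the projection of $y_i$ on $V$. For $y\in U_i$, rescale $\mu_j$ and $\nu_j$ around $y$ by $\tau_j$, and divide both by $\Theta^{\mu_j}_{\tau_j}(y)\asymp\tau^k$. Lemma 9 applies to the resulting measures for large $j$, uniformly in $y$. With (19), it gives $|\lambda_j(\psi_i)|\le C\tau^{k+1}\tilde a_j(y)/\theta_j+o(1)$. Since $\mu_j(U_i)\ge c\tau^k$, averaging over $y$ yields
$$
|\lambda_j(\psi_i)|\le C\tau\,\theta_j^{-1}\int_{U_i}\tilde a_j\,\mathrm d\mu_j+o(1).
$$

Summing over $i$, and using (18) and the Cauchy–Schwarz inequality, we obtain $|\lambda_j(\psi)|\le C\tau(R^kN_R)^{1/2}+o(1)$. Now (20) reads, in the limit,
$$
1\le Ce^{-cR}+C\rho_+^q(R^kN_R)^{1/2},
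$$
with constants independent of $R$ and $q$. This is false if $R$ and then $q$ are chosen large. The claim follows.

*Step 3: summation.* Let $K_n=\{\operatorname{dist}(\cdot,K)\le r_n/j\}$ and $A_n=\int_{K_n}a_n^2\,\mathrm d\pi\le1$. Integrate (17) over $K_n\supset K_{n+1}$ and use (16). For $n\ge j$,
$$
A_{n+1}\le\tfrac14A_n+\tfrac14A_{n+q}+\pi\big(r_{n+q}/j<\operatorname{dist}(\cdot,K)\le(R+1)r_n\big)+j\int b_n(\hat x)^2\,\mathrm d\pi(x).
$$
The third term is summable in $n$, since each point lies in a bounded number of these shells. The fourth has sum at most $jM$. Summing up to $N$ gives $\sum_{n\le N}A_n\le\frac12\sum_{n\le N}A_n+C'$, with $C'$ independent of $N$. Therefore $\sum_na_n(x)^2<\infty$ for almost every $x\in K$. By (15) and Theorem 8, $\pi|_K$ is rectifiable. ∎

*Proof of Proposition 5.* The lower density condition of Proposition 7 holds $\pi$-almost everywhere, by differentiating Lebesgue measure with respect to $\pi$. Lemma 6 and Proposition 7 then show that $X\in\bigcup_{k=0}^dE_k$ almost surely on $\{\sum_n\gamma_n(Y_n)^2<\infty\}$. By Proposition 10, this union is contained in $\mathcal R$ up to a null set. ∎

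### 4.4 Control of the error on the rectifiable part and conclusion

For a target $\mu$, put
$$
\Delta^\mu(r,r')=\mathbb E_\mu\inf_G\mathrm{KL}\big(\mathrm P^\mu_{r,r'}(\mathbf Y_r,\cdot)\,|\,G\big).
$$
The infimum is attained by the Gaussian with the same mean and covariance, which we call the *matched kernel* of $\mu$.

A *graph measure* is the law $\mu_f$ of $(U,f(U))$ in some orthonormal coordinates, where $U\sim\mathrm N(0,\mathrm{Id}_k)$ and $f:\mathbb R^k\to\mathbb R^{d-k}$ is Lipschitz. For $k=0$ it is a Dirac mass, and for $k=d$ it is the standard Gaussian. The next two lemmas are proved in Appendix B.

**Lemma 11.** *For every $\mu$, every $r>0$ and every $\delta\in(0,1]$, we have $\Delta^\mu(r,re^{-\delta})\le Cd^3\delta^3$, with $C$ numerical.*

**Lemma 12.** *For a graph measure $\mu_f$, there is a function $\beta\ge0$ such that, whenever $r\ge s_0>\dots>s_m>0$,*
$$
\sum_{i<m}\Delta^{\mu_f}(s_i,s_{i+1})\le\frac{r^2\beta(r)^2}{2s_m^2}.
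$$
*It satisfies $\sum_{j\ge0}\beta(2^{-j})^2\le4\,\mathbb E\|\nabla f(U)\|_{\mathrm{HS}}^2$. If $\nabla f$ is Lipschitz, then $\beta(r)\le C_fr$.*

To pass from graph measures to $\pi$, we use the fact that the posterior forgets a change of density. If $\pi'=\varphi\mu$ is a probability measure, Bayes' formula and martingale convergence give
$$
\mathbb E_{\pi'}\mathrm{TV}\big(\pi'(\cdot|\mathbf Y_r),\mu(\cdot|\mathbf Y_r)\big)=\tfrac12\,\mathbb E_\mu\big|\varphi(X)-\mathbb E_\mu[\varphi(X)|\mathbf Y_r]\big|\xrightarrow[r\to0]{}0 . \tag{21}
$$
By (1), the same quantity bounds the mean distance between the two conditional laws of all later observations.

**Lemma 13.** *Let $K_1,\dots,K_m$ be disjoint compact sets of positive mass, and let $\mu_i$ be probability measures with $\pi|_{K_i}\ll\mu_i$. For every $\theta>0$ there are $r_*,\kappa>0$ with the following property. Suppose that a schedule and an index $n_*\le N$ satisfy $r_{n_*}\le r_*$,*
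$$
\sum_{n<n_*}\Delta^\pi(r_n,r_{n+1})\le\kappa\qquad\text{and}\qquad\max_i\sum_{n\ge n_*}\Delta^{\mu_i}(r_n,r_{n+1})\le\kappa .
$$
*Then some Markov Gaussian model has $\mathrm{TV}(\mathbb P_{\mathbf r},\mathbb Q)\le1-\sum_i\pi(K_i)+\theta$.*

*Proof.* Let $i(y)$ be the smallest index of a set $K_i$ nearest to $y$. The model starts from the law of $Y_0$. It uses the matched kernel of $\pi$ for $n<n_*$, and that of $\mu_{i(Y_n)}$ for $n\ge n_*$. By Pinsker's inequality, the first $n_*$ steps contribute at most $\sqrt\kappa$.

Given $Y_{n_*}=y$, let $\mathbb P^\mu_y$ and $\mathbb Q_y$ be the laws of the remaining path under a target $\mu$ and under the model. Let $\mathbb Q^i_y$ be the law obtained by always using the matched kernels of $\mu_i$. With $\pi_i=\pi(\cdot|K_i)$, the remaining steps contribute at most
$$
1-\sum_i\pi(K_i)+\max_i\mathbb E_{\pi_i}\mathrm{TV}(\mathbb P^\pi_{Y_{n_*}},\mathbb Q_{Y_{n_*}}).
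$$
The laws $\mathbb Q_y$ and $\mathbb Q_y^i$ agree on the event $F_i=\{i(Y_n)=i\text{ for all }n\ge n_*\}$. Hence
$$
\mathrm{TV}(\mathbb P^\pi_y,\mathbb Q_y)\le\mathrm{TV}(\mathbb P^\pi_y,\mathbb P^{\pi_i}_y)+\mathrm{TV}(\mathbb P^{\pi_i}_y,\mathbb P^{\mu_i}_y)+\mathbb P^{\pi_i}_y(F_i^c)+\mathrm{TV}(\mathbb P^{\mu_i}_y,\mathbb Q^i_y).
$$
Take expectations under $\pi_i$. The first two terms tend to zero with $r_*$ by (21). So does the third, because the sets $K_i$ are at positive distance from each other and $\sup_{t\le r_*^2}|\mathbf B_t|\to0$. The fourth has mean at most $\sqrt\kappa$ under $\mu_i$. Under $\pi_i$ its mean is therefore at most $A\sqrt\kappa+\pi_i(\mathrm d\pi_i/\mathrm d\mu_i>A)$, for every $A>0$. All these bounds are uniform in the schedule. ∎

*Proof of the upper bound in Theorem 1.* We may assume $\pi(\mathcal R)>0$. A $\mathrm C^1$ submanifold is a countable union of pieces of Lipschitz graphs. So $\pi|_{\mathcal R}$ is a countable sum of measures $\pi_a$, each absolutely continuous with respect to a graph measure. The restriction of $\pi$ to $\{\mathrm d\pi_a/\mathrm d\pi>0\}$ has the same property. Given $\theta>0$, inner regularity therefore provides finitely many disjoint compact sets $K_i$ and graph measures $\mu_i$ with
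$$
\pi|_{K_i}\ll\mu_i,\qquad\sum_i\pi(K_i)\ge\pi(\mathcal R)-\theta. \tag{22}
$$
Let $r_*,\kappa$ be given by Lemma 13, and let $\beta_i$ be given by Lemma 12 for $\mu_i$. Choose $j_*$ such that $2^{-j_*}\le r_*$ and $8\sum_{j\ge j_*}\beta_i(2^{-j})^2\le\kappa$ for every $i$.

Take $r_n=e^{-n\delta}$ with $\delta\le\log2$, and let $n_*$ be the first index with $r_{n_*}\le2^{-j_*}$. The steps that start in $(2^{-j-1},2^{-j}]$ end above $2^{-j-2}$. By Lemma 12, their total contribution for $\mu_i$ is at most $8\beta_i(2^{-j})^2$. By Lemma 11, the first $n_*$ steps contribute at most $Cd^3(j_*+1)\delta^2$ for $\pi$, which is below $\kappa$ for small $\delta$. Lemma 13 then bounds the error by $\mathsf u(\pi)+2\theta$ for every $N\ge n_*$. ∎

## 5 Conclusion

Rectifiability is the exact condition under which Gaussian kernels can follow the backward chain to zero noise with stepsizes bounded below. The optimal number of steps distinguishes targets that covering numbers cannot, ranging from $\log_2\log(1/\varepsilon)$ on curved manifolds to order $\log^{3/2}(1/\varepsilon)$ on regular fractals.

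These results concern the law of the whole chain and the best model in the class. They do not address the cost of learning that model, and the convergence in Theorem 1 comes with no rate. One natural question is whether the nearly quadratic schedules of Theorem 2(d) remain usable with estimated tangent spaces. Another is which targets can be followed by mixtures of a fixed number of Gaussians.

## References

Akhtar, M. S., El Gadarri, A., Farias, V. F., and Jozefiak, A. D. (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.

Alieva, A., Iyer, G., Novikov, A., and Ryzhik, L. (2026). Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738.

Azzam, J., Tolsa, X., and Toro, T. (2020). Characterization of rectifiable measures in terms of α-numbers. *Transactions of the AMS*, 373. arXiv:1808.07661.

Bao, F., Li, C., Zhu, J., and Zhang, B. (2022). Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models. *ICLR*.

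Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly d-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. (2023). Sampling is as easy as learning the score. *ICLR*.

De Bortoli, V. (2022). Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*. arXiv:2208.05314.

Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proceedings of the AMS*, 95.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51.

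Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Huang, Z., Wei, Y., and Chen, Y. (2024). Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. arXiv:2410.18784.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*. Springer, second edition.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49.

Mayboroda, S. and Volberg, A. (2009). Boundedness of the square function and rectifiability. *Comptes Rendus Mathématique*, 347.

Pidstrigach, J. (2022). Score-based generative models detect manifolds. *NeurIPS*.

Potaptchik, P., Azangulov, I., and Deligiannidis, G. (2024). Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046.

Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. (2015). Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*.

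Tolsa, X. (2009). Uniform rectifiability, Calderón–Zygmund operators with odd kernel, and quasiorthogonality. *Proceedings of the London Mathematical Society*, 98.

Tolsa, X. and Toro, T. (2015). Rectifiability via a square function and Preiss' theorem. *IMRN*. arXiv:1402.2799.

Villa, M. (2019). A square function involving the center of mass and rectifiability. arXiv:1910.13747.

Xiao, Z., Kreis, K., and Vahdat, A. (2022). Tackling the generative learning trilemma with denoising diffusion GANs. *ICLR*.

## A Organization of the appendix

Appendix B proves the two estimates on matched kernels used in Section 4.4. Appendix C proves Theorem 2, beginning with the upper bounds.

## B Control of the matched kernels

### B.1 Proof of Lemma 11

By scaling, take $r=1$. Let $A_t$ and $T_t$ be the covariance matrix and the third centered moment tensor of $X$ given $\mathbf Y_{(1+t)^{-1/2}}$. At noise level $s\le1$, the vector $X-\mathbb E[X|\mathbf Y_s]$ is the conditionally centered version of $-\mathbf B_{s^2}$. Hence $A_t$ and $T_t$ have moments of all orders, bounded in $t$, and Jensen's inequality gives
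$$
\mathbb E\operatorname{tr}A_t^3+\mathbb E\|T_t\|_{\mathrm{HS}}^2\le C\,\mathbb E|Z|^6\le Cd^3 .
$$

Let $F(t)$ be the mutual information between $X$ and $\mathbf Y_{(1+t)^{-1/2}}$, conditionally on $\mathbf Y_1$. We use two standard identities. The first is $F'(t)=\frac12\mathbb E\operatorname{tr}A_t$ (Guo et al., 2005). The second is $\mathrm dA_t=T_t\cdot\mathrm d\mathbf W_t-A_t^2\,\mathrm dt$, for a Brownian motion $\mathbf W$ (Eldan, 2013). Both are applied to the posterior given $\mathbf Y_1$, which has Gaussian tails. By Itô's formula,
$$
F''(t)=-\tfrac12\mathbb E\operatorname{tr}A_t^2,\qquad F'''(t)=\mathbb E\operatorname{tr}A_t^3-\tfrac12\mathbb E\|T_t\|_{\mathrm{HS}}^2\ge-Cd^3 .
$$

Put $h=e^{2\delta}-1\le7\delta$. By (1), the transition is an affine image of the law of $\sqrt hX+Z$ given $\mathbf Y_1$. Its divergence from the matched Gaussian is the difference of their entropies, so
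$$
\Delta^\mu(1,e^{-\delta})=\tfrac12\mathbb E\log\det(\mathrm{Id}+hA_0)-F(h).
$$
Use $\log(1+x)\le x-x^2/2+x^3/3$ and Taylor's formula for $F$. The terms of order $h$ and $h^2$ cancel, and the remainder is at most $Cd^3h^3$. ∎

### B.2 Proof of Lemma 12

Let $V_r$ denote the first $k$ coordinates of $\mathbf Y_r$. Given $(V_s)_{s\ge r}$, the vector $U$ is Gaussian, with mean $\hat U_r=V_r/(1+r^2)$ and covariance $\varsigma_r^2\,\mathrm{Id}$, where $\varsigma_r^2=r^2/(1+r^2)$. Define
$$
M_r=\mathbb E[\nabla f(U)|V_r],\qquad\ell_r(u)=\mathbb E[f(U)|V_r]+M_r(u-\hat U_r),\qquad\beta(r)=\|f(U)-\ell_r(U)\|_2/r .
$$
By the Gaussian Poincaré inequality, $\beta(r)\le\|\nabla f(U)-M_r\|_2$. Thus $\beta$ is bounded, and it is $O(r)$ when $\nabla f$ is Lipschitz.

Let $\mathbf y=(\mathbf Y_{s_0},\dots,\mathbf Y_{s_m})$, and let $\tilde{\mathbf y}$ be obtained from it by replacing $f(U)$ with $\ell_r(U)$. Conditionally on $U$ and on the first $k$ coordinates of $\mathbf B$, these two vectors have Gaussian laws that differ by a shift. Their divergence is $|f(U)-\ell_r(U)|^2/(2s_m^2)$. By convexity,
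$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(\mathbf y|V_r)\,|\,\mathcal L(\tilde{\mathbf y}|V_r)\big)\le r^2\beta(r)^2/(2s_m^2).
$$
The second law is Gaussian, and hence so are its successive conditional laws. By the Markov property, the successive conditional laws of the first are $\mathrm P^{\mu_f}_{s_i,s_{i+1}}(\mathbf Y_{s_i},\cdot)$. The chain rule gives the first assertion.

For the summability, index all objects by $j$ in place of $r=2^{-j}$. Let $F(u)=\mathbb Ef(u+\varsigma_{j+1}Z)$, so that $M_{j+1}=\nabla F(\hat U_{j+1})$. Then
$$
\ell_{j+1}(U)-\ell_j(U)=(F-\ell_j)(\hat U_{j+1})+(M_{j+1}-M_j)(U-\hat U_{j+1}).
$$
Given $V_j$, the vector $\hat U_{j+1}$ is Gaussian with covariance $(\varsigma_j^2-\varsigma_{j+1}^2)\mathrm{Id}$, and the first term is centered. By the Poincaré inequality, its squared norm is at most $(\varsigma_j^2-\varsigma_{j+1}^2)\|M_{j+1}-M_j\|_2^2$. The second term is orthogonal to the first, and has squared norm $\varsigma_{j+1}^2\|M_{j+1}-M_j\|_2^2$. Therefore
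$$
\|\ell_{j+1}(U)-\ell_j(U)\|_2\le2^{-j}\|M_{j+1}-M_j\|_2 .
$$
Since $\ell_j(U)\to f(U)$ in $\mathrm L^2$, we get $\beta(2^{-j})\le\sum_{i\ge j}2^{j-i}\|M_{i+1}-M_i\|_2$. Young's convolution inequality and the orthogonality of the increments of the martingale $(M_j)$ finish the proof. ∎

## C Proof of Theorem 2

Throughout, $L=\log(1/\varepsilon)$.

### C.1 Upper bounds

For (a), take $N\ge L$ equal stepsizes $L/N$ and the matched kernels. Lemma 11 and the chain rule give $\mathrm{KL}\le Cd^3L^3/N^2$, and we conclude by Pinsker's inequality.

For (c), choose $K_i$ and $\mu_i$ as in (22) with $2\theta\le\eta$, and let $r_*,\kappa$ be given by Lemma 13. By Lemma 11, any fixed level can be reached in finitely many steps with $\sum\Delta^\pi\le\kappa$. Fix an integer $p$, and continue from a level $2^{-j_*}\le r_*$ with $r_{n+1}=2^{-p}r_n$. By Lemma 12, these steps contribute at most $4^p\sum_{j\ge j_*}\beta_i(2^{-j})^2$, which is below $\kappa$ for large $j_*$. Thus $\mathsf N(\varepsilon,\eta)\le C(\pi,\eta,p)+L/(p\log2)$, and $p$ is arbitrary.

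For the upper bound in (d), the graphs in (22) can be chosen $\mathrm C^2$ with bounded first and second derivatives. Fix $a\in(1,2)$, and continue from a small level $r_{n_*}$ with $r_{n+1}=r_n^a$. By Lemma 12, these steps contribute at most $C\sum_{n\ge n_*}r_n^{4-2a}$, which is below $\kappa$ if $r_{n_*}$ is small enough. Thus $\mathsf N(\varepsilon,\eta)\le C(\pi,\eta,a)+\log L/\log a$, and we let $a\to2$. ∎

### C.2 Lower bound under A3

Here constants may depend on $\pi$. For $x\in\operatorname{supp}\pi$ and $r\le1$, let $\Lambda_{x,r}$ be the log-Laplace transform of the rescaled posterior at $(x,r)$, as in Section 4.2. By **A3**, these posteriors have uniformly sub-Gaussian tails. So each derivative of $\Lambda_{x,r}$ is bounded on $B_2$, uniformly in $x$ and $r$.

There are $c,r_*>0$ such that $\sup_{B_1}\|\nabla^3\Lambda_{x,r}\|\ge2c$ for all $x\in\operatorname{supp}\pi$ and $r\le r_*$. Otherwise, compactness would give a blow-up $\nu$ for which $e^{-|y|^2/2}\nu(\mathrm dy)$ has a quadratic log-Laplace transform. This measure would be a multiple of a Gaussian, possibly degenerate, and its support would be an affine subspace. By the bound on the fourth derivative, it follows that $\|\nabla^3\Lambda_{x,r}\|\ge c$ on a ball $O_{x,r}\subset B_2$ of fixed radius.

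Consider a step with $r_n\le r_*$ and $\delta_n\le1$, started from $x+r_nz$ with $z\in O_{x,r_n}$. By (7), the transition is an affine image of the law of $\sqrt h\,\xi+Z$, where $h=v_n/\rho_n^2\asymp\delta_n$. This law has bounded sixth moments, and its third cumulant is $h^{3/2}\nabla^3\Lambda_{x,r_n}(z)$. A Gaussian at a sufficiently small Hellinger distance $\mathrm H$ from it has bounded parameters, as in Step 2 of Proposition 7. By (2), their third cumulants then differ by $O(\mathrm H)$. Therefore
$$
\gamma_n(x+r_nz)^2\ge c\,\delta_n^3\qquad\text{for }z\in O_{x,r_n}. \tag{23}
$$

Now take a schedule with $N$ steps, $r_N\le\varepsilon$ and $\mathsf E(\mathbf r)\le\eta$. Insert the levels $e^{-j}$, $j\in\mathbb N$, and stop at the first level that is at most $\varepsilon$. By Lemma 3 the error is still at most $\eta$. The new schedule has $N'\le N+L+1$ steps, each of size at most one.

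Let $T=\sum\delta_n^3$ and $S=\sum\delta_n^3\,\mathbf 1\{W_n\in O_{X,r_n}\}$, both sums being over the steps with $r_n\le r_*$. Conditionally on $X$, the mean of $S$ is at least $cT$. By (3), its conditional variance is at most
$$
2\sum_n\delta_n^3\sum_{m\ge n}\delta_m\,r_m/r_n\le CT .
$$
By (23) and Chebyshev's inequality, $\sum_n\gamma_n(Y_n)^2\ge cT$ with probability at least $1-C/T$. Lemma 4 gives $1-\eta\le e^{-cT/2}+C/T$, so $T\le C(\pi,\eta)$. On the other hand, Hölder's inequality gives $T\ge(L-C)^3/N'^2$. Hence $N\ge cL^{3/2}$ for large $L$. ∎

### C.3 Lower bound under A2

We show that there is $c\in(0,1)$ such that every schedule with $\mathsf E(\mathbf r)\le\eta$ satisfies $r_{n+1}\ge cr_n^2$ for all $n$. This implies $cr_N\ge c^{2^N}$, and hence $\mathsf N(\varepsilon,\eta)\ge\log_2L-O(1)$.

Suppose there is no such $c$. Then there is a sequence of schedules with error at most $\eta$, each containing a step $(r,r')$, with $r'/r^2\to0$. By Lemma 3 we may replace $r$ by $\min(r,r'^{1/4})$, and so assume also that $r\to0$. Define
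$$
\omega=\sup_G\int\min\big(\mathrm P_{r,r'}(\mathbf Y_r,\cdot),G\big).
$$
By the Cauchy–Schwarz inequality, the factor corresponding to this step in Lemma 4 is at most $\sqrt{2\omega}$. To reach a contradiction, it suffices to prove that $\omega\to0$ in probability.

By (21) and (22), it is enough to do so for a target $\mu_f$, with $f$ Lipschitz and $\mathrm C^2$, on the event $\{\nabla^2f(U)\ne0\}$. We use the notation of Appendix B.2. We write points as $(u,w)\in\mathbb R^k\times\mathbb R^{d-k}$, and $\mathbf Y_r=(V_r,V_r^\perp)$. Fix $\theta\in(0,1)$, and split the Gaussians $G$ into two classes.

*Case 1: the $u$-marginal of $G$ has variance at most $\theta^4r^2$ in some direction.* Then some slab of half-width $\theta r$ in the variable $u$ has $G$-probability at least $1-\theta^2$.

The posterior of $U$ given $\mathbf Y_r$ is $\mathrm N(\hat U_r,\varsigma_r^2\mathrm{Id})$ multiplied by $\exp(-|V_r^\perp-f(u)|^2/(2r^2))/D_r$, where $D_r$ is the normalizing constant. Since $f$ is Lipschitz and $|V_r^\perp-f(\hat U_r)|/r$ is tight, the family $1/D_r$ is tight. By (1), the true transition gives every such slab probability at most $C\theta/D_r$. Its overlap with $G$ is therefore at most $\theta^2+C\theta/D_r$.

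*Case 2: the $u$-marginal of $G$ has covariance at least $\theta^4r^2\,\mathrm{Id}$.* On the event under consideration, there are a unit vector $e$, a coordinate $l$, a number $c_0>0$ and a ball $O$ around $U$ such that $|\partial_e^2f_l|\ge c_0$ on $O$. With $a=(r^2/r')^{1/2}\to\infty$, put
$$
\mathsf T=\{(u,w):\ u\in O,\ |w_l-f_l(u)|\le ar'\}.
$$
The variables $|V_{r'}^\perp-f(V_{r'})|/r'$ and $|V_{r'}-V_r|/r$ are tight, and $V_r\to U$. Hence $\mathrm P_{r,r'}(\mathbf Y_r,\mathsf T)\to1$ in probability.

A sample from $G$ can be written as $(u',w')+\theta^2r\,\zeta\,(e,b)$, where $b$ is a fixed vector and $\zeta\sim\mathrm N(0,1)$ is independent of $(u',w')$. Given $(u',w')$, consider the function $t\mapsto w_l'+tb_l-f_l(u'+te)$ on the interval where $u'+te\in O$. Its second derivative has constant sign and size at least $c_0$. The set on which its absolute value is at most $ar'$ therefore has length at most $C(ar'/c_0)^{1/2}$. Consequently,
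$$
G(\mathsf T)\le Cc_0^{-1/2}\theta^{-2}(r'/r^2)^{1/4}\to0,
$$
uniformly over this class of Gaussians.

Combining the two cases, $\omega$ is at most $\theta^2+C\theta/D_r$ plus a term that tends to zero in probability. Since $1/D_r$ is tight and $\theta$ is arbitrary, $\omega\to0$ in probability. ∎
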